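# Phase transitions for functional principal components of discretely observed non-Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $n$ curves are each measured with noise at $N$ random points and that the eigenvalues of their covariance decay like $k^{-a}$. The known rate for the $j$th eigenfunction is the sum of a smoothing term and the eigengap term $(j^2/n)(1+j^a/N)^2$. We study how far this rate can be improved when the scores are not Gaussian. Consider independent scores with a common law whose first nonzero cumulant beyond the variance has order $r$. For every such law with $2r$ moments and finite Fisher information for location and scale, and for Gaussian errors, we prove a minimax lower bound. In it the smoothing term is unchanged and the eigengap term becomes
$$\frac jn\Big(1+\frac{j^a}N\Big)^2\min\Big\{j,\ \Big(1+\frac{j^a}N\Big)^{r/2-1}\Big\}.$$
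If $N\ge r$ and $j$ obeys an explicit growth condition, the bound is attained in probability. The estimator finds a spectral window from the covariance and uses the $r$th cumulant inside it. Its upper bound extends to dependent scores under a nondegeneracy condition. These results reveal a phase transition at $N\asymp j^{a-2/(r-2)}$, below which even exact knowledge of the score law does not improve the rate. For skewed scores and $a<2$, three measurements per curve can give a polynomial gain. For symmetric scores with eight moments, no bounded number of measurements can.

**Keywords:** Cumulant; Fisher information; minimax lower bound; phase transition; sparse design.

## 1 Introduction

Functional data are usually recorded at finitely many points and with error. The effect of the number $N$ of measurements per subject is well understood for mean and covariance functions (Cai and Yuan, 2011; Zhang and Wang, 2016) and for eigenfunctions of fixed index (Hall et al., 2006). Methods that regularize by principal components need more, since the number of components must grow with the sample size $n$.

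For fully observed curves with eigenvalues $\lambda_k\asymp k^{-a}$, the squared error for the $j$th eigenfunction is of order $j^2/n$ (Hall and Horowitz, 2007). This is optimal for Gaussian processes (Wahl, 2020). Zhou, Wei and Yao (2022) gave the first bound for diverging $j$ under discrete sampling and left the lower bound open. Their bound is the sum of a smoothing term and the eigengap term
$$S_\infty=\frac{j^2}{n}\Big(1+\frac{j^a}{N}\Big)^2. \tag{1}$$
Yan and Yao (2026) sharpened the smoothing term. Under growth conditions on $j$, they proved that the resulting rate is minimax over a class of sub-Gaussian processes. Lower bounds for common grids are in Belhakem et al. (2025) and Bourarach et al. (2026).

Optimality over a class that contains the Gaussian processes does not say whether (1) is necessary for any other law. Independence of the scores is a common assumption (Müller and Yao, 2008; Delaigle and Hall, 2010). Zhou et al. (2022) use a fourth-order version of it, their condition (N.2), to simplify moment calculations for eigenvalues. For non-Gaussian scores, such conditions carry information about the eigenfunctions that does not depend on eigengaps.

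This is the principle of independent component analysis (Comon, 1994). Without noise, its optimal squared error in dimension $d$ is $d/n$ (Auddy and Yuan, 2023). Identification under weaker restrictions on cumulants is studied by Mesters and Zwiernik (2022) and Ribot et al. (2025). The preprint arXiv:2612.39595 uses non-Gaussianity to identify vectors within a multiple eigenspace.

These results do not settle the discretely observed problem. When $N\ll j^a$, the $j$th score of each subject is hidden by noise, and this harms high-order cumulants more than it harms the covariance. The covariance, in turn, suffers from small eigengaps. The optimal rate must balance the two sources of information.

We make three contributions.

First, we prove a lower bound for each fixed, sufficiently regular law of independent scores. It holds for all $n$, $N$ and $j$, and its exponent in $N$ is set by the first nonzero cumulant beyond the variance.

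Second, we attain the bound when $N$ is at least the order of that cumulant and $j$ satisfies a growth condition. The condition is weaker than the one Zhou et al. (2022) require at their optimal bandwidth. The upper bound also covers dependent scores satisfying their (N.2), given eight moments and a nondegeneracy condition.

Third, we show that for the laws in our lower bound, no estimator is consistent once (1) exceeds a constant. Non-Gaussianity can therefore reduce the error polynomially without moving this barrier.

The paper is organized as follows. Section 2 describes the model and the estimator, and Section 3 states the results. Sections 4 and 5 prove the two theorems, and Section 6 concludes. The lemmas are proved in the Appendix.

We write $x\lesssim y$ if $x\le \mathrm{Const.}\,y$ with a constant free of $n$, $N$ and $j$, and $x\asymp y$ if also $y\lesssim x$. The $L^2[0,1]$ and operator norms are denoted by $\|\cdot\|$, the Hilbert–Schmidt norm by $\|\cdot\|_{HS}$, and the Euclidean norm by $|\cdot|$. The loss is $\ell(u,\phi)=\min(\|u-\phi\|^2,\|u+\phi\|^2)$. The Fourier basis is $e_1=1$, $e_{2k}=\sqrt2\cos(2\pi kt)$, $e_{2k+1}=\sqrt2\sin(2\pi kt)$.

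## 2 Eigenfunction estimation with covariances and cumulants

Let $X$ be a centered process on $[0,1]$ with covariance operator $C$ and Karhunen–Loève expansion
$$X=\sum_{k\ge1}\lambda_k^{1/2}\eta_k\phi_k .$$
Here $\{\phi_k\}$ is a complete orthonormal system, and the standardized scores $\eta_k$ are uncorrelated with unit variance. For independent copies $X_1,\dots,X_n$ we observe
$$(T_{il},Y_{il}),\qquad Y_{il}=X_i(T_{il})+\varepsilon_{il},\qquad l=1,\dots,N .$$
The $T_{il}$ are uniform on $[0,1]$, and the errors have mean zero and variance $\sigma^2$. Curves, times and errors are all independent.

Fix $a>1$, a frequency parameter $c\ge2$ and an integer $r\ge3$. For the target index $j$, put
$$\rho=\Big(1+\frac{j^a}N\Big)^{-1},\qquad \delta=\frac{j^a}{nN\rho},\qquad K=\big\lceil (j^{2c}/\delta)^{1/5}\big\rceil ,$$
and define
$$S_r=\frac{j}{n\rho^2}\min\{j,\rho^{1-r/2}\},\qquad V=j^{2c/5}\delta^{4/5}. \tag{2}$$
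In this notation $S_\infty=j^2/(n\rho^2)$. The optimized bound of Zhou et al. (2022) is $S_\infty+j^{2/5}V$. The rate of Yan and Yao (2026), at the same smoothness, is $S_\infty+V$.

The following calculation motivates the estimator. For $k$ near $j$, one subject carries information of order at most
$$\rho^2(k-j)^2/j^2+\rho^r$$
about a rotation of $\phi_j$ towards $\phi_k$; see Section 4.1. The first term comes from the covariance and the second from the $r$th cumulant. The cumulant is the better source when $|k-j|$ is below
$$D=\lceil j\rho^{r/2-1}\rceil\in\{1,\dots,j\},$$
and $S_r\asymp j^2/(Dn\rho^2)$. We therefore use the covariance to remove distant components and the cumulant to remove nearby ones.

Assume $N\ge r$. Let $\mathcal V$ be the space of trigonometric polynomials of degree at most $K$, and let $P$ be the projection onto it. Define $k_t\in\mathcal V$ by $\langle k_t,u\rangle=u(t)$ for $u\in\mathcal V$. For each subject, take $r$ disjoint groups of $\lfloor N/r\rfloor$ measurements, and let $\bar X_i^{(g)}$ be the average of $Y_{il}k_{T_{il}}$ over group $g$. Given $X_i$, these averages are independent with mean $PX_i$.

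**The window.** Let $\hat C$ be the symmetric part of the average of $\bar X_i^{(1)}\otimes\bar X_i^{(2)}$ over the first $\lfloor n/4\rfloor$ subjects. Denote its eigenpairs on $\mathcal V$, in decreasing order, by $(\hat\lambda_k,\hat\phi_k)$. For a small constant $w_0$, set
$$\mathcal W_D=\operatorname{span}\{\hat\phi_k:|\hat\lambda_k-\hat\lambda_j|\le w\},\qquad w=w_0Dj^{-a-1}. \tag{3}$$
If $\dim\mathcal W_D=1$, the estimator is $\tilde\phi_j=\hat\phi_j$. Otherwise we continue.

**The cumulant.** Define the symmetric multilinear form
$$\mathcal T(u_1,\dots,u_r)=j^{ar/2}\operatorname{cum}(\langle X,u_1\rangle,\dots,\langle X,u_r\rangle).$$
On $\mathcal V$, any $r$ distinct subjects $i_1,\dots,i_r$ give the unbiased estimator
$$j^{ar/2}\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{b=1}^{|\pi|}\prod_{g\in\pi_b}\langle \bar X_{i_b}^{(g)},u_g\rangle , \tag{4}$$
where $\pi$ runs over the partitions of $\{1,\dots,r\}$ into blocks $\pi_1,\dots,\pi_{|\pi|}$.

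Put $L=\lceil D^{1/3}\rceil$. Let $\hat{\mathcal T}_0$ average (4) over $\lfloor n/(4r)\rfloor$ tuples of subjects. For $1\le t\le L$, let $\hat{\mathcal T}_t$ average it over $\lfloor n/\{4r(L-t+1)^2\}\rfloor$ tuples. No subject is used twice, here or in $\hat C$, which is possible because $1/2+\pi^2/24<1$.

**The iteration.** We write $x^m$ for $m$ repeated arguments. Start from $x_0=\hat\phi_j$, take any other empirical eigenfunction $v_0\in\mathcal W_D$, and set
$$\hat\varsigma=\operatorname{sign}\{\hat{\mathcal T}_0(x_0^r)-(r-1)\hat{\mathcal T}_0(x_0^{r-2},v_0,v_0)\}.$$
Define $\hat G_t(x)\in\mathcal W_D$ by
$$\langle \hat G_t(x),v\rangle=\hat{\mathcal T}_t(x^{r-1},v)-\hat{\mathcal T}_t(x^r)\langle x,v\rangle,\qquad v\in\mathcal W_D. \tag{5}$$
For a small constant $s_0$, let $x_t$ be the normalization of $x_{t-1}+s_0\hat\varsigma\,\hat G_t(x_{t-1})$. The estimator is $\tilde\phi_j=x_L$.

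Gradient iterations on cumulants are standard in independent component analysis (Hyvärinen, 1999; Voss et al., 2015). The essential choice here is the width of the window.

## 3 $L^2$ convergence and lower bounds

We use the following assumptions, with a constant $B\ge1$.

**A.1** $\mathbb E\langle X,u\rangle^{2r}\le B\langle Cu,u\rangle^r$ for all $u\in L^2[0,1]$, and $\sigma^2\le B$.

**A.2** $B^{-1}k^{-a}\le\lambda_k\le Bk^{-a}$ and $\lambda_k-\lambda_{k+1}\ge g_k:=B^{-1}k^{-a-1}$ for all $k$.

**A.3** For all $k$, $\|\phi_k\|_\infty\le B$ and $\|\phi_k^{(m)}\|_\infty\le Bk^{c/2}\|\phi_k^{(m-1)}\|_\infty$ for $m=1,2$. Both $\phi_k$ and $\phi_k'$ take equal values at $0$ and $1$.

For $y_1,\dots,y_r\in\ell^2$, let $\mathcal K(y_1,\dots,y_r)$ be the joint cumulant of the variables $\sum_ky_{gk}\eta_k$, $g=1,\dots,r$. Let $b_j$ be the $j$th coordinate vector.

**A.4** For every unit vector $y\perp b_j$,
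$$\mathcal K(b_j^{r-1},y)=0,\qquad \big|\mathcal K(b_j^r)-(r-1)\mathcal K(b_j^{r-2},y,y)\big|\ge B^{-1}.$$

Assumptions (A.2) and (A.3) are those of Zhou et al. (2022), and (A.1) strengthens their moment condition. By connectedness, the expression inside the absolute value in (A.4) has constant sign.

For independent scores, (A.4) says that the $r$th cumulant of $\eta_j$ is bounded away from zero. Independence is not needed, however. Condition (N.2) of Zhou et al. (2022) states that $\mathbb E\eta_{k_1}\eta_{k_2}\eta_{k_3}\eta_{k_4}=0$ unless every index is repeated. With $r=4$, it gives the first part of (A.4) and turns the expression in the second part into
$$\sum_{k\ne j}y_k^2\,\big(\mathbb E\eta_j^4-3\mathbb E\eta_j^2\eta_k^2\big).$$
Thus (A.4) holds whenever these differences, which vanish for Gaussian scores, have one sign and stay away from zero.

For the lower bound we fix a score law $F$.

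**F.1** $F$ has mean zero, variance one and a finite moment of order $2r$. Its cumulants of orders $3,\dots,r-1$ vanish. It has an absolutely continuous density $f$ with $\int(1+x^2)f'^2/f<\infty$.

The cumulant restriction is empty for $r=3$, and for $r=4$ it holds for all symmetric laws. For any $r$, a law satisfying (F.1) with nonzero $r$th cumulant is obtained by adding to the normal density a small multiple of the $r$th derivative of a smooth bump.

Let $\mathcal P(F)$ be the model in which the scores are independent with law $F$, $\lambda_k=k^{-a}$, the errors are $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and $\{\phi_k\}$ satisfies (A.3). Only the eigenfunctions are unknown. We take $B$ larger than a suitable absolute constant.

**Theorem 1.** *Under (F.1), there are positive constants $c_0,C_0$, depending only on $a,c,r,\sigma$ and $F$, such that the following hold for all $n,N,j\ge1$ and every estimator $\check\phi$.*

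*(a)*
$$\sup_{\mathcal P(F)}\mathbb P\big\{\ell(\check\phi,\phi_j)\ge c_0\min(1,S_r+V)\big\}\ge\tfrac18 .$$

*(b) If $S_\infty\ge C_0$, then $\sup_{\mathcal P(F)}\mathbb P\{\ell(\check\phi,\phi_j)\ge1/16\}\ge1/8$.*

The upper bound involves the quantity
$$\nu=\frac{j^2\log^2(ej)}{n\rho^2}+\frac{j^{2a}K^2}{nN^2}. \tag{6}$$

**Theorem 2.** *There are positive constants $w_0,s_0,\nu_0,C_1$, depending only on $a,c,r$ and $B$, with the following property. If (A.1) to (A.4) hold, $N\ge r$ and $\nu\le\nu_0$, then there is an event $\Omega$ such that*
$$\mathbb P(\Omega^c)\le C_1\nu,\qquad \mathbb E\{\ell(\tilde\phi_j,\phi_j)1_\Omega\}\le C_1(S_r+V).$$

Like Theorem 2 of Zhou et al. (2022), this is a moment bound on an event of high probability. Their condition (M.1) requires $j^{2a+2}/n$, $j^{2a+2}/(nN^2h^2)$ and $h^4j^{2a+2}$ to tend to zero. Their optimal bandwidth $h=(\delta/j^{2c+2})^{1/5}$ then satisfies $K+\log(ej)\lesssim1/h$. Hence (M.1) at that bandwidth implies $\nu\to0$.

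If the $r$th cumulant of $F$ is nonzero, every member of $\mathcal P(F)$ satisfies (A.1) to (A.4) with a larger $B$, where (A.1) follows from Rosenthal's inequality. The two theorems then match.

**Corollary 1.** *Let $F$ satisfy (F.1) and have nonzero $r$th cumulant. Along any sequence with $N\ge r$ and $\nu\to0$, the minimax rate in probability over $\mathcal P(F)$ is $S_r+V$. Moreover:*

*(a) If $N\lesssim j^{a-2/(r-2)}$, then $S_r\asymp S_\infty\asymp j^{2a+2}/(nN^2)$.*

*(b) If $j^{a-2/(r-2)}\lesssim N\lesssim j^a$, then $S_r\asymp (j/n)(j^a/N)^{1+r/2}$.*

*(c) If $N\gtrsim j^a$, then $S_r\asymp j/n$.*

*The rate is $o(S_\infty+V)$ if and only if $j\to\infty$, $N/j^{a-2/(r-2)}\to\infty$ and $V=o(S_\infty)$.*

Regime (c) is what the rate $d/n$ of noiseless independent component analysis suggests, and $r$ plays no role in it. Regimes (a) and (b) are caused by discrete noisy sampling, and they distinguish between laws. The transition is at $N\asymp j^{a-2}$ for skewed scores, and at $N\asymp j^{a-1}$ for symmetric scores with nonzero excess kurtosis.

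Bounded $N$ shows the difference most clearly. If $a\ge2$, Theorem 1 with $r=3$ shows that no law satisfying (F.1) improves on $S_\infty+V$. With $r=4$, it gives the same conclusion for symmetric laws and every $a>1$. For skewed laws with $a<2$ and $N\ge3$, however, the eigengap term falls from $j^{2a+2}/n$ to $j^{5a/2+1}/n$.

For example, take $a=3/2$, $c=2$, $j\asymp n^{1/6}$ and a fixed $N\ge r$. Then $\nu\to0$ and $V\asymp n^{-4/15}$. The minimax rate is $n^{-5/24}$ if $r=3$, and $n^{-1/6}$ if $r\ge4$.

Theorem 1(b) has a different cause. Cumulants help to separate the components, but only the eigenvalues tell which component is the $j$th. In dense designs this produces an abrupt change. If $N\gtrsim j^a+n^{1/4}j^{a+c/2-5/4}$, then $V\lesssim j/n$, and $\nu\to0$ reduces to $j\log(ej)=o(\sqrt n)$. The optimal error is then below $n^{-1/2}$ at $j\asymp\sqrt n/\log^2n$, and of constant order once $j$ is a large multiple of $\sqrt n$.

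## 4 Proof of Theorem 1

Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ for laws of a single subject. We use two standard facts.

- Along a continuously differentiable path of positive densities with Fisher information $I_t$, the endpoints satisfy $H\le\frac12\int\sqrt{I_t}\,dt$.
- Neither $H$ nor the Fisher information increases under a parameter-free Markov kernel, such as the addition of independent noise.

We apply these facts conditionally on the times $T=(T_1,\dots,T_N)$ and then average. The Gaussian errors make all the conditional densities below positive and continuously differentiable in the parameter.

**Lemma 3.** *Let $P_\omega$, $\omega\in\{-1,1\}^M$, be members of $\mathcal P(F)$ with $j$th eigenfunctions $f_\omega$. Suppose that $\langle f_\omega,f_{\omega'}\rangle\ge0$ and $\|f_\omega-f_{\omega'}\|^2\ge\beta\,\#\{m:\omega_m\ne\omega_m'\}$ for all $\omega,\omega'$. Suppose also that $H^2(P_\omega,P_{\omega'})\le1/(4n)$ for neighbouring vertices. Then every estimator has loss at least $\beta M/32$ with probability at least $1/8$ under some $P_\omega$.*

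**Lemma 4.** *Let $\eta\sim F$ satisfy (F.1), and let $Z$ be an independent standard normal variable or vector.*

*(i) For $\gamma>0$, let $I_\gamma$ be the Fisher information for location of $\gamma\eta+Z$. Then*
$$J(\gamma):=(1+\gamma^2)I_\gamma-1\lesssim\min(1,\gamma^{2r}).$$

*(ii) For $u,v\in\mathbb R^N$, let $I(v;u)$ be the Fisher information at $t=0$ of the law of $\eta(v+tu)+Z$. Uniformly in $N$,*
$$I(v;u)\lesssim|u|^2\min(1,|v|^2),\qquad I(v;v)\lesssim\min(1,|v|^4).$$

Part (i) reflects a known principle: in strong Gaussian noise, the first unmatched moment governs the information (Guo et al., 2011; Bandeira et al., 2020). We prove it directly under $2r$ moments.

### 4.1 Information about one rotation

Let $1\le d\le j$, and let $k\ne m$ lie in $\{j,\dots,j+d\}$. Suppose that $\|\phi_k\|_\infty,\|\phi_m\|_\infty\le2\sqrt2$, and rotate these two functions in their plane through an angle $t$. We claim that the information at $t=0$ satisfies
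$$I_{km}\lesssim\rho^2d^2/j^2+\rho^r. \tag{7}$$

Given $T$, the observation is $AO_t\xi+\varepsilon$ plus an independent term free of $t$. Here $O_t$ is a plane rotation, $\xi=(\lambda_k^{1/2}\eta_k,\lambda_m^{1/2}\eta_m)^\top$, and $A$ is the $N\times2$ matrix of function values. We have $\|A\|^2\le16N$.

Put $s^2=\sigma^2/(32N)$. Then $\varepsilon$ has the law of $sAZ+\varepsilon'$, where $Z\sim\mathcal N(0,I_2)$ and $\varepsilon'\sim\mathcal N(0,\sigma^2I-s^2AA^\top)$ are independent. Since $Z$ is rotation invariant, the observation is obtained by a parameter-free kernel from $O_tW$, where $W=\xi+sZ$.

The coordinates of $W$ are independent. Denote their densities by $q_1,q_2$, their variances by $v_1,v_2$, and the corresponding values of $J$ by $J_1,J_2$. Up to sign, the score of the family $O_tW$ is
$$W_2(q_1'/q_1)(W_1)-W_1(q_2'/q_2)(W_2).$$
Since $\mathbb E\,W_i(q_i'/q_i)(W_i)=-1$, the usual calculation in source separation (Cardoso, 1998) gives
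$$I_{km}\le\frac{v_2}{v_1}(1+J_1)+\frac{v_1}{v_2}(1+J_2)-2=\frac{(v_1-v_2)^2}{v_1v_2}+\frac{v_2}{v_1}J_1+\frac{v_1}{v_2}J_2 .$$
Now $v_i\asymp j^{-a}/\rho$ and $|v_1-v_2|\le adj^{-a-1}$. Lemma 4(i), with $\gamma^2\asymp Nj^{-a}$, gives $J_i\lesssim\rho^r$. This proves (7).

### 4.2 Proof of part (b)

Compare the Fourier basis with the basis in which $e_j$ and $e_{j+1}$ are exchanged. The scores are identically distributed, so this only exchanges the scales of the coefficients of $e_j$ and $e_{j+1}$. Change these scales one at a time. The logarithm of each moves by at most $a/(2j)$.

Along either path the observation, divided by $\sigma$, is $\eta v+Z$ plus an independent parameter-free term, with $|v|^2\le2Nj^{-a}/\sigma^2$. By Lemma 4(ii), the information about the logarithm of the scale is $O(\rho^2)$. Hence
$$H^2\lesssim\rho^2/j^2=1/(nS_\infty).$$
For $C_0$ large, Lemma 3 applies with $M=1$ and $\beta=2$.

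### 4.3 Proof of part (a)

By part (b), we may assume $S_\infty<C_0$. It is enough to prove the bounds $S_r$ and $\min(1,V)$ separately.

**Step 1: the eigengap term.** Let $\tau=c_1j/(D\rho\sqrt n)$. For a small constant $c_1$, we have $D\tau\le c_1\sqrt{C_0}\le1/2$. With $b_0,\dots,b_D$ now denoting the coordinate vectors of $\mathbb R^{D+1}$, define
$$L_{km}=b_mb_k^\top-b_kb_m^\top,\qquad U(\theta)=e^{\theta_1L_{01}}\cdots e^{\theta_DL_{0D}},\qquad\theta\in[-\tau,\tau]^D.$$
Set $\phi_{j+m}=\sum_{k=0}^DU_{km}(\theta)e_{j+k}$ for $0\le m\le D$, and $\phi_k=e_k$ for all other $k$.

Each factor of $U$, and its transpose, has $\ell^1$ operator norm at most $1+\tau$. All partial products and their transposes therefore have norm at most $e^{D\tau}\le2$. The modified functions are thus bounded by $2\sqrt2$. They are trigonometric polynomials of degree at most $j$, so Bernstein's inequality gives (A.3).

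At a vertex $\theta=\tau\omega$, coordinate $m\ge1$ of $Ub_0$ equals $\omega_m\sin\tau\cos^{D-m}\tau$. Its modulus lies in $[\tau/2,\tau]$. Since $D\tau^2\le1/4$, the two geometric conditions of Lemma 3 hold with $\beta=\tau^2$.

To compare neighbours, let $U_m$ be the product of the factors after the $m$th. It fixes $b_m$, so
$$U^{-1}\partial_{\theta_m}U=U_m^\top L_{0m}U_m=\sum_{k\ne m}y_kL_{km},\qquad y=U_m^\top b_0,\qquad \sum_k|y_k|\le2 .$$
The score function is linear in this generator. The triangle inequality in $L^2$ and (7) therefore bound the information about $\theta_m$ by a constant times
$$\rho^2D^2/j^2+\rho^r\le2\rho^2D^2/j^2 .$$
Neighbours thus satisfy $H^2\lesssim\tau^2\rho^2D^2/j^2=c_1^2/n$. For small $c_1$, Lemma 3 gives a lower bound of order $D\tau^2\asymp j^2/(Dn\rho^2)\asymp S_r$.

**Step 2: the smoothing term.** We need localized trigonometric polynomials.

**Lemma 5.** *For each $M\ge1$ there are real trigonometric polynomials $\chi_1,\dots,\chi_M$, with frequencies in $(M,3M)$, such that $\sum_m|\chi_m(t)|\le\sqrt{2M}$ for all $t$, and*
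$$|y|^2/2\le\Big\|\sum_my_m\chi_m\Big\|^2\le|y|^2,\qquad y\in\mathbb R^M.$$

Let $p=\lceil j^{c/2}\rceil$, $M=\max(K,p)$ and $\tau=c_2p^2M^{-5/2}$, where $c_2\le1/4$. Then
$$M\tau^2\asymp c_2^2\min(1,V),\qquad \tau^2\le16c_2^2\delta .$$
Take as $j$th eigenfunction
$$f_\omega=\alpha_\omega e_{2p}+\psi_\omega,\qquad\psi_\omega=\tau\sum_m\omega_m\chi_m,\qquad\alpha_\omega=(1-\|\psi_\omega\|^2)^{1/2}.$$
We have $\|\psi_\omega\|\le1/4$ and $\|\psi_\omega\|_\infty\le\sqrt2c_2p^2/M^2$. Hence $1\le\|f_\omega\|_\infty\le2$, and Bernstein's inequality gives $\|f_\omega^{(m)}\|_\infty\lesssim p^m$ for $m=1,2$. All frequencies of $f_\omega$ are at least $p$, so $\|f_\omega'\|_\infty\ge2\pi p$. Thus $f_\omega$ satisfies (A.3) at index $j$. The geometric conditions of Lemma 3 hold with $\beta=2\tau^2$.

We next complete the basis. Let $\mathcal B$ be the set of the $4M-2$ Fourier functions with frequency in $(M,3M)$. The reflection that sends $e_{2p}$ to $-f_\omega$ sends $e\in\mathcal B$ to
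$$e-\langle e,f_\omega\rangle(e_{2p}+f_\omega)/(1+\alpha_\omega).$$
These images are bounded by $5$ and have degree below $3M$. Place them at consecutive indices beyond some $k_0\ge3M$. Fill the remaining indices, in the natural order, with the Fourier functions outside $\mathcal B\cup\{e_{2p}\}$. The function at any index $k\ne j$ then has degree at most $3k/2$. The system is complete and orthonormal, and it satisfies (A.3).

Consider deleting the reflected functions from the expansion of $X$. Conditionally on scores and times, this is a Gaussian shift. It therefore changes the law by $H^2\le N\sum_{k>k_0}\lambda_k/(2\sigma^2)$. Choose $k_0$ so that this is at most $1/(64n)$.

After the deletion, the observation divided by $\sigma$ is $\eta_jv_\omega+Z$ plus an independent term free of $\omega$, where $v_\omega=\sigma^{-1}j^{-a/2}(f_\omega(T_l))_{l\le N}$. Neighbours satisfy $\|f_\omega-f_{\omega'}\|\le4\tau$. On the segment from $v_\omega$ to $v_{\omega'}$ we have $|v|^2\lesssim Nj^{-a}$. Lemma 4(ii) now gives
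$$H^2\lesssim\rho\,\mathbb E|v_\omega-v_{\omega'}|^2\lesssim\rho Nj^{-a}\tau^2=\tau^2/(n\delta)\lesssim c_2^2/n .$$
For small $c_2$, the triangle inequality gives $H^2\le1/(4n)$ for the original laws. Lemma 3 yields the bound $\min(1,V)$. ∎

## 5 Proof of Theorem 2

Write
$$C_K=PCP|_{\mathcal V},\qquad\Delta=\hat C-C_K,$$
$$\Gamma(u)=\langle Cu,u\rangle+\|u\|^2/N,\qquad\|u\|_*^2=\|u\|^2+\langle Cu,u\rangle/\lambda_j .$$
Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $C_K$. We choose $w_0$ first and $\nu_0$ last. Implied constants may depend on $w_0$ unless we say otherwise. For $\nu\le1$, the definitions give
$$j^{2c}K^{-4}\le V\le K\delta\le2V,\qquad K\delta\,j\log(ej)\le\nu,\qquad(K\delta)^2\le\frac{\nu}{n\rho^2}. \tag{8}$$

**Lemma 6.** *For $u,v\in\mathcal V$, we have $\mathbb E\langle\Delta u,v\rangle^2\lesssim\Gamma(u)\Gamma(v)/n$. For $u_1,\dots,u_r\in\mathcal V$, the variance of (4) is at most a constant times $j^{ar}\prod_g\Gamma(u_g)$.*

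The first bound extends to complex vectors by taking real and imaginary parts.

### 5.1 The spectral window

In this subsection $D$ is any integer in $[1,j]$, and $w$ is given by (3). Put
$$z=\lambda_j+\mathrm iw,\qquad\mathcal E_D=\frac{j^2}{Dn\rho^2}+V .$$
Then $\mathcal E_D\lesssim\nu$. We require $w_0\le1/(18B)$, so that $w\le\lambda_j$ and $|z|\le2\lambda_j$. For $j/2\le m\le2j$, summing the gaps in (A.2) gives
$$|\lambda_k-\lambda_m|\gtrsim\begin{cases}k^{-a},&k\le j/4,\\ j^{-a-1}|k-m|,&j/4<k\le4j,\\ j^{-a},&k>4j.\end{cases} \tag{9}$$

As in Yan and Yao (2026), we separate the projection bias from the stochastic error. For the latter we use relative perturbation bounds in the manner of Jirak and Wahl (2023). The next lemma handles the bias.

**Lemma 7.** *For $\nu_0$ small enough, the following hold.*

*(i) $\mu_k\le\lambda_k$ for all $k$, and $\mu_k\ge\lambda_k-g_k/4$ for $k\le2j$.*

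*(ii) There is a deterministic vector $h$ in the complexification of $\mathcal V$ with*
$$(C_K-\lambda_j)h=\mathrm iw(h-P\phi_j),\qquad\|h-\phi_j\|_*^2\lesssim\mathcal E_D .$$

**Proposition 8.** *For $w_0$ and $\nu_0$ small enough, there is an event $\Omega_D$, determined by $\hat C$, such that $\mathbb P(\Omega_D^c)\lesssim\nu$ and the following hold.*

*(i) On $\Omega_D$, $\dim\mathcal W_D\le2\lfloor D/2\rfloor+1$.*

*(ii) On $\Omega_D\cap\{\dim\mathcal W_D\ge2\}$, every unit vector $u\in\mathcal W_D$ satisfies $|\langle Cu,u\rangle/\lambda_j-1|\le18Bw_0$.*

*(iii) There is a unit vector $u_D\in\mathcal W_D$ with $\mathbb E\{\|u_D-\phi_j\|_*^2\,1_{\Omega_D}\}\lesssim\mathcal E_D$.*

*Proof.* **Step 1: the event.** Let $d=\lfloor D/2\rfloor$ and $t_m^\pm=\lambda_m\pm g_m/2$. For $m\le2j$, Lemma 7(i) has three consequences.

- Exactly $m$ of the $\mu_k$ exceed $t_m^-$, and exactly $m-1$ exceed $t_m^+$.
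- Both points are at distance at least $g_m/4$ from every $\mu_k$.
- If $k\ne m$ and $t\in[t_m^-,t_m^+]$, then $|\mu_k-t|\ge|\lambda_k-\lambda_m|/4$.

For $\zeta\in\mathcal Z=\{z,t_j^-,t_j^+,t_{j-d}^+,t_{j+d}^-\}$, put $A_\zeta=|C_K-\zeta|^{-1/2}$. With $\Gamma_k=\mu_k+1/N$, summing over the three ranges in (9) gives
$$\Sigma_1(\zeta):=\sum_k\frac{\Gamma_k}{|\mu_k-\zeta|}\lesssim\frac{j\log(ej)}\rho+\frac{Kj^a}N\lesssim\sqrt{n\nu}. \tag{10}$$
In the middle range we have $|\mu_k-z|\gtrsim j^{-a-1}(D+|k-j|)$. Hence also
$$\Sigma_2:=\sum_k\frac{\Gamma_k(1+\mu_k/\lambda_j)}{|\mu_k-z|^2}\lesssim\frac{j^{a+2}}{\rho D}+\frac{Kj^{2a}}N. \tag{11}$$

Lemma 6, applied in an eigenbasis of $C_K$, gives
$$\mathbb E\|A_\zeta\Delta A_\zeta\|_{HS}^2\lesssim\Sigma_1(\zeta)^2/n\lesssim\nu,\qquad\mathbb E\|A_z\Delta h\|^2\lesssim\Gamma(h)\Sigma_1(z)/n .$$
By Markov's inequality, the event
$$\Omega_D'=\Big\{\max_{\zeta\in\mathcal Z}\|A_\zeta\Delta A_\zeta\|\le w_0,\quad \|A_z\Delta h\|^2\le\Gamma(h)/\Sigma_1(z)\Big\}$$
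fails with probability $O(\nu)$. We work on $\Omega_D'$ from now on.

Since $A_\zeta(C_K-\zeta)A_\zeta$ is unitary,
$$\big\|\{A_\zeta(\hat C-\zeta)A_\zeta\}^{-1}\big\|\le2,\qquad\zeta\in\mathcal Z. \tag{12}$$
Furthermore, for $u\in\mathcal V$,
$$|\langle\Delta u,u\rangle|\le w_0\langle|C_K-z|u,u\rangle\le2w_0\lambda_j\|u\|_*^2. \tag{13}$$

**Step 2: the empirical eigenvalues.** Let $\zeta=t_m^\pm$ be a real point of $\mathcal Z$. The operator $A_\zeta(\hat C-\zeta)A_\zeta$ is within $1/2$ of $\operatorname{sign}(C_K-\zeta)$. By Sylvester's law of inertia, $\hat C$ and $C_K$ have the same number of eigenvalues above $\zeta$. By (12), no eigenvalue of $\hat C$ is closer to $\zeta$ than $g_m/8$.

Thus $\hat\lambda_j$ is the only eigenvalue in $[t_j^-,t_j^+]$, and it is at least $g_j/8$ away from all the others. If $|k-j|>d$, then
$$|\hat\lambda_k-\hat\lambda_j|\ge\min(t_j^--t_{j+d}^-,\ t_{j-d}^+-t_j^+)+g_j/8\gtrsim Dj^{-a-1},$$
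with a constant free of $w_0$. This proves (i) for small $w_0$.

Suppose that $\dim\mathcal W_D\ge2$. Then $g_j\le8w$, so the eigenvalues of $\hat C$ on $\mathcal W_D$ are within $5w\le5Bw_0\lambda_j$ of $\lambda_j$. For a unit vector $u\in\mathcal W_D$, (13) shows that $y=\langle Cu,u\rangle/\lambda_j$ satisfies $|y-1|\le5Bw_0+2w_0(1+y)$. This gives (ii).

Finally, $\hat\lambda_j$ is the eigenvalue closest to $\lambda_j$. Every eigenvalue outside the window therefore satisfies
$$|\hat\lambda_k-\lambda_j|\ge|\hat\lambda_k-\hat\lambda_j|/2>w/2. \tag{14}$$

**Step 3: the approximating vector.** Let $\Pi$ be the projection onto $\mathcal W_D$, and put
$$R_K=(C_K-z)^{-1},\quad\hat R=(\hat C-z)^{-1},\quad\Lambda=(I+C_K/\lambda_j)^{1/2},\quad\hat\Lambda=(I+\hat C/\lambda_j)^{1/2}.$$
By (13), $\hat\Lambda$ is well defined and $\|\hat\Lambda u\|\asymp\|\Lambda u\|=\|u\|_*$ on $\mathcal V$. Since $w\le\lambda_j$, diagonalizing $\hat C$ shows that $w\|\hat\Lambda\hat R\|\lesssim1$. By (14) and Lemma 7(ii),
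$$\|(I-\Pi)h\|_*\lesssim\|\hat\Lambda\hat R(\hat C-\lambda_j)h\|\lesssim\|h-\phi_j\|+\|\Lambda\hat R\Delta h\| .$$
The identity $\hat R=R_K-R_K\Delta\hat R$ and (12) give
$$\|\Lambda\hat R\Delta h\|\le\|\Lambda R_K\Delta h\|+2\|\Lambda R_K\Delta A_z\|_{HS}\,\|A_z\Delta h\| .$$
By Lemma 6,
$$\mathbb E\|\Lambda R_K\Delta h\|^2\lesssim\Gamma(h)\Sigma_2/n,\qquad\mathbb E\|\Lambda R_K\Delta A_z\|_{HS}^2\lesssim\Sigma_1(z)\Sigma_2/n .$$
We have $\Gamma(h)\lesssim j^{-a}/\rho$, because $\|h\|_*\lesssim1$. The definition of $\Omega_D'$, together with (11) and (8), now yields
$$\mathbb E\{\|\Pi h-\phi_j\|_*^2\,1_{\Omega_D'}\}\lesssim\mathcal E_D+\Gamma(h)\Sigma_2/n\lesssim\mathcal E_D .$$

Set $\Omega_D=\Omega_D'\cap\{\|\Pi h-\phi_j\|_*\le1/2\}$. Its complement has probability $O(\nu)$. On $\Omega_D$, let $u_D$ be the normalization of the real part of $\Pi h$. Then $\|u_D-\phi_j\|_*\lesssim\|\Pi h-\phi_j\|_*$, which proves (iii). ∎

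### 5.2 The iteration inside the window

Return to $D=\lceil j\rho^{r/2-1}\rceil$, so that $\mathcal E_D\asymp S_r+V$. We apply Proposition 8 with this $D$ and with $D=1$, and work on $\Omega_D\cap\Omega_1$.

If $\dim\mathcal W_D=1$, then $\tilde\phi_j=\pm u_D$, and part (iii) of the proposition gives the required bound. Assume therefore that $\dim\mathcal W_D\ge2$. Then $D\ge2$, so $D\le2j\rho^{r/2-1}$ and
$$\frac{D}{n\rho^r}\le\frac{4j^2}{Dn\rho^2}\le4\min(\mathcal E_D,\ \nu/D). \tag{15}$$
On $\mathcal W_D$, part (ii) gives $\|u\|_*\le2\|u\|$ and $\Gamma(u)\lesssim j^{-a}\|u\|^2/\rho$.

We have $x_0=\pm u_1$. Assumption (A.4) is unaffected by a change of sign of $\phi_j$. Changing the signs of $\phi_j$, $u_1$ and $u_D$ together if necessary, we may take $x_0=u_1$.

**Step 1: contraction of the population map.** In this step, constants do not depend on $w_0$. Let $y(u)$ be the sequence with entries $(\lambda_k/\lambda_j)^{1/2}\langle u,\phi_k\rangle$. Then
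$$\mathcal T(v_1,\dots,v_r)=(j^a\lambda_j)^{r/2}\,\mathcal K(y(v_1),\dots,y(v_r)).$$
By (A.1) and Hölder's inequality, $|\mathcal T(v_1,\dots,v_r)|\lesssim\prod_g\|v_g\|_*$.

Define $G$ by (5), with $\mathcal T$ in place of $\hat{\mathcal T}_t$. Its first two derivatives are bounded on the unit ball of $\mathcal W_D$. The first part of (A.4) gives $\mathcal T(\phi_j^{r-1},v)=\mathcal T(\phi_j^r)\langle\phi_j,v\rangle$ for all $v$. Hence
$$\|G(u_D)\|\lesssim\|u_D-\phi_j\|_*. \tag{16}$$

Let $x,v\in\mathcal W_D$ be orthonormal, with $\|x-\phi_j\|_*\le\theta$. The $j$th entry of $y(v)$ is $\langle v,\phi_j-x\rangle$, which is at most $\theta$ in modulus. Also $|y(v)|^2=1+O(w_0)$, by Proposition 8(ii). Let $\varsigma$ be the constant sign in (A.4), and put $\gamma_0=B^{-1-r/2}$. Then
$$\varsigma\{\mathcal T(x^r)-(r-1)\mathcal T(x^{r-2},v,v)\}\ge\gamma_0-O(\theta+w_0)\ge\gamma_0/2, \tag{17}$$
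provided that $w_0$ and $\theta$ are small. The expression in braces equals $-\langle G'(x)v,v\rangle$.

Suppose that $\|u_D-\phi_j\|_*\le\theta$. For a unit vector $x\in\mathcal W_D$, the component of $x-u_D$ along $u_D$ has length $\|x-u_D\|^2/2$. Taylor's formula and (17) therefore give a constant $\theta_1>0$ such that
$$\varsigma\langle G(x)-G(u_D),x-u_D\rangle\le-\frac{\gamma_0}4\|x-u_D\|^2\qquad\text{if }\|x-u_D\|\le\theta_1 .$$
Let $C_2\ge1$ bound the Lipschitz constant of $G$. Take $s_0=\gamma_0/(4C_2^2)$ and $q=(1-s_0\gamma_0/4)^{1/2}<1$. Expanding the square gives, for the same $x$,
$$\|x-u_D+s_0\varsigma\{G(x)-G(u_D)\}\|\le q\|x-u_D\|. \tag{18}$$

**Step 2: the stochastic errors.** Let $E_t=\|\hat G_t(x_{t-1})-G(x_{t-1})\|$. Step $t$ uses new subjects. Summing Lemma 6 over an orthonormal basis of $\mathcal W_D$ gives
$$\mathbb E(E_t^2\mid\text{earlier subjects})\lesssim\frac{D\,(L-t+1)^2}{n\rho^r}. \tag{19}$$
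By (15) and $L^3\lesssim D$, the probability that $\max_tE_t$ exceeds a given positive constant is $O(\nu)$.

The statistic that defines $\hat\varsigma$ has conditional variance $O\{1/(n\rho^r)\}=O(\nu)$. When $\|x_0-\phi_j\|_*\le\theta$, (17) and Chebyshev's inequality show that $\hat\varsigma\ne\varsigma$ has conditional probability $O(\nu)$.

Fix a small constant $\theta_2\le\theta$. Let $\Omega$ be the part of $\Omega_D\cap\Omega_1$ on which either $\dim\mathcal W_D=1$, or
$$\hat\varsigma=\varsigma\quad\text{and}\quad\max\Big\{\|u_1-\phi_j\|_*,\ \|u_D-\phi_j\|_*,\ \max_tE_t\Big\}\le\theta_2 .$$
These estimates and Proposition 8(iii) give $\mathbb P(\Omega^c)\lesssim\nu$.

**Step 3: conclusion.** For a unit vector $x$, the vector $\hat G_t(x)$ is orthogonal to $x$. Each normalization is therefore the projection onto the unit ball, and it cannot increase the distance to $u_D$. On $\Omega$, (18) gives
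$$\|x_t-u_D\|\le q\|x_{t-1}-u_D\|+s_0\|G(u_D)\|+s_0E_t$$
whenever $\|x_{t-1}-u_D\|\le\theta_1$. For small $\theta_2$, induction and (16) show that this holds at every step. Hence
$$\|x_L-\phi_j\|\lesssim q^L\|u_1-\phi_j\|+\|u_D-\phi_j\|_*+\sum_{t=1}^Lq^{L-t}E_t .$$
Apply Minkowski's inequality, Proposition 8(iii), (19) and (15). Since $\mathcal E_1\le D\mathcal E_D$,
$$\big[\mathbb E\{\ell(\tilde\phi_j,\phi_j)1_\Omega\}\big]^{1/2}\lesssim\Big(q^L\sqrt D+1+\sum_{m\ge1}mq^{m-1}\Big)\sqrt{\mathcal E_D}.$$
The factor in parentheses is bounded, because $L\ge D^{1/3}$. ∎

## 6 Conclusion

For independent scores with a law satisfying (F.1), we have determined how much non-Gaussianity can improve the estimation of an eigenfunction of diverging index, provided that $N\ge r$ and $\nu\to0$. The law enters the rate only through the order $r$ of its first nonzero cumulant beyond the variance. The eigengap term is divided by $1+j\rho^{r/2-1}$, up to constants, and the smoothing term cannot be improved.

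The lower bound holds for all $n$, $N$ and $j$, but we have not shown it to be sharp when $N<r$ or when $\nu$ is large. The gap between the condition $\nu\to0$ and the barrier of Theorem 1(b) is logarithmic in sufficiently dense designs and polynomial in sparse ones. Our estimator also uses $r$ and the constants of the class. We have not studied adaptation to them.

## Appendix: proofs of lemmas

**Proof of Lemma 3.** Let $\hat\omega$ minimize $\ell(\check\phi,f_\omega)$, and let $d_H$ be the Hamming distance. The function $\ell^{1/2}$ is a pseudometric, and it equals the $L^2$ distance on the family $\{f_\omega\}$. Hence $\ell(\check\phi,f_\omega)\ge\beta\,d_H(\hat\omega,\omega)/4$.

The $n$-fold products at neighbouring vertices are within $1/2$ in total variation. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) bounds the maximal Hamming risk below by $M/2$ times one minus this distance. Thus $\mathbb E_\omega d_H(\hat\omega,\omega)\ge M/4$ for some $\omega$. Since $d_H\le M$, it follows that $\mathbb P_\omega(d_H\ge M/8)\ge1/8$. ∎

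**Proof of Lemma 4.** We begin with an observation used in both parts. Let $W=\eta v+Z$ with $\gamma=|v|\le1$. By Jensen's inequality, the density of $W$ relative to that of $Z$ satisfies
$$\mathbb E\exp(\eta\langle v,w\rangle-\eta^2\gamma^2/2)\ge e^{-1/2}.$$
So every bounded function $g$ with $\mathbb Eg(W)^2\le1$ has $\mathbb Eg(Z)^2\le e^{1/2}$. Put
$$\bar g(x)=\mathbb Eg(x+Z)=\mathbb E\{g(Z)e^{\langle x,Z\rangle-|x|^2/2}\}.$$
By the Cauchy–Schwarz inequality, the derivatives of $\bar g$ of order at most $r$ along unit vectors are bounded on $\{|x|\le1\}$. The bound depends only on $r$. Also $\nabla\bar g(x)=\mathbb E\{Zg(x+Z)\}$.

The $L^2$ norm of a conditional expectation given $W$ is found by testing against such functions $g$. Write $A=\{\gamma|\eta|\le1\}$.

(i) For $\gamma>1$ we have $I_\gamma\le\gamma^{-2}\int f'^2/f$, so $J(\gamma)\lesssim1$. Let $\gamma\le1$. The logarithmic derivative of the density of $W$ is $-\mathbb E(Z\mid W)$, and therefore
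$$J(\gamma)=(1+\gamma^2)\,\mathbb E\Big\{\frac W{1+\gamma^2}-\mathbb E(Z\mid W)\Big\}^2=\frac{\gamma^2}{1+\gamma^2}\,\mathbb E\{\mathbb E(\eta-\gamma Z\mid W)\}^2 .$$
It suffices to show that $|\mathbb E(\eta-\gamma Z)g(W)|\lesssim\gamma^{r-1}$.

The contribution of $A^c$ is at most $\{\mathbb E(\eta^2+1)1_{A^c}\}^{1/2}\lesssim\gamma^{r-1}$, because $\mathbb E\eta^{2r}<\infty$. The contribution of $A$ is
$$\mathbb E\big[\{\eta\bar g(\gamma\eta)-\gamma\bar g'(\gamma\eta)\}1_A\big].$$
Replace $\bar g$ by its Taylor polynomial $p$ of degree $r-2$ at zero, and then remove the indicator. Each operation costs at most a constant times
$$\mathbb E\{|\eta||\gamma\eta|^{r-1}+\gamma|\gamma\eta|^{r-2}\}\lesssim\gamma^{r-1}.$$
What remains is $\mathbb E\{\eta p(\gamma\eta)-\gamma p'(\gamma\eta)\}$. It involves only the first $r-1$ moments of $\eta$, which are those of the standard normal law. It vanishes by Gaussian integration by parts.

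(ii) The score is $\mathbb E(\eta\langle u,Z\rangle\mid W)$, so $I(v;u)\le|u|^2$ for every $v$. Now let $\gamma\le1$ and $|u|=1$. The contribution of $A^c$ to $\mathbb E\{\eta\langle u,Z\rangle g(W)\}$ is at most $(\mathbb E\eta^21_{A^c})^{1/2}\lesssim\gamma$. Since $\mathbb E\eta=0$, the contribution of $A$ is
$$\mathbb E\big[\eta\{\partial_u\bar g(\eta v)-\partial_u\bar g(0)\}1_A\big]-\partial_u\bar g(0)\,\mathbb E(\eta1_{A^c})=O(\gamma).$$
This proves the first bound, and also the second when $|v|\le1$. For any $v$, the information $I(v;v)$ is at most that of the scale family of $F$, which is $\int(1+xf'/f)^2f<\infty$. ∎

**Proof of Lemma 5.** Let $F_M(t)=\sum_{|k|<M}(1-|k|/M)e^{2\pi\mathrm ikt}\ge0$ be the Fejér kernel, and set
$$\chi_m(t)=(2/M)^{1/2}F_M(t-m/M)\cos(4\pi Mt).$$
The frequencies lie in $(M,3M)$. The pointwise bound follows from $\sum_mF_M(t-m/M)=M$. With $\hat y_k=\sum_my_me^{-2\pi\mathrm ikm/M}$,
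$$\Big\|\sum_my_m\chi_m\Big\|^2=\frac1M\sum_{k=0}^{M-1}\{(1-k/M)^2+(k/M)^2\}\,|\hat y_k|^2 .$$
The weights lie in $[1/2,1]$, and $\sum_{k=0}^{M-1}|\hat y_k|^2=M|y|^2$. ∎

**Proof of Lemma 6.** Apply (A.1) to $u=\sum_{k\le m}\phi_k(t)\phi_k$ and let $m\to\infty$. This gives $\mathbb EX(t)^{2r}\lesssim1$, uniformly in $t$. For $u\in\mathcal V$,
$$\mathbb E\{\langle\bar X^{(g)},u\rangle^2\mid X\}\le\langle X,u\rangle^2+\frac1{\lfloor N/r\rfloor}\int(X^2+\sigma^2)u^2 .$$
By (A.1) and Minkowski's inequality, the right side has $L^r$ norm $O\{\Gamma(u)\}$. Conditional independence of the groups and Hölder's inequality then give
$$\mathbb E\prod_{g\in\mathcal G}\langle\bar X^{(g)},u_g\rangle^2\lesssim\prod_{g\in\mathcal G}\Gamma(u_g),\qquad\mathcal G\subset\{1,\dots,r\}.$$
Both assertions follow, since the subjects are independent and $\mathbb E\hat C=C_K$. ∎

**Proof of Lemma 7.** Let $Q=I-P$. By (A.3) and Parseval's identity, $\|Q\phi_k\|\lesssim k^c/K^2$. By (8), this gives $\|Q\phi_k\|^2\lesssim V$ for $k\lesssim j$.

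(i) The upper bound is the min–max principle. For the lower bound, the nonzero eigenvalues of $C_K$ are those of $C^{1/2}PC^{1/2}=C-C^{1/2}QC^{1/2}$. Let $k\le2j$, $t=\lambda_k-g_k/4>0$ and $u=\sum_{l\le k}u_l\phi_l$. By the Cauchy–Schwarz inequality,
$$\|QC^{1/2}u\|^2\le\Big(\sum_{l\le k}\frac{\lambda_l\|Q\phi_l\|^2}{\lambda_l-t}\Big)\sum_{l\le k}(\lambda_l-t)u_l^2 .$$
By (A.2), the first factor is $O\{Vj\log(ej)\}=O(\nu)$, so it is at most one. Hence $C^{1/2}PC^{1/2}\ge t$ on a space of dimension $k$, and $\mu_k\ge t$.

(ii) Let $R=(C-z)^{-1}$ and $\Theta=CR=I+zR$. Choose a constant $C_3$ such that $\lambda_k\le\lambda_j/5$ for $k>C_3j$. By (9) and (8),
$$\|Q\Theta Q\|\le\sum_{k\le C_3j}\frac{\lambda_k\|Q\phi_k\|^2}{|\lambda_k-z|}+\frac14\le O(\nu)+\frac14\le\frac12 .$$
Define
$$\psi=(I-Q\Theta Q)^{-1}Q\phi_j,\qquad h=\phi_j+zR\psi .$$
Then $Q\psi=\psi$ and $\|\psi\|^2\lesssim V$. Also $Qh=Q\phi_j-(I-Q\Theta Q)\psi=0$, so $h$ lies in the complexification of $\mathcal V$. Applying $P$ to $(C-z)h=-\mathrm iw\phi_j+z\psi$ gives the stated identity.

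It remains to bound
$$\|h-\phi_j\|_*^2=\sum_k\frac{|z|^2(1+\lambda_k/\lambda_j)}{|\lambda_k-z|^2}\,|\langle\psi,\phi_k\rangle|^2 .$$
By (9), the weights are bounded for $k\le j/4$ and for $k>4j$. These indices contribute $O(V)$. For the other indices the weights are $O\{j^2/(D+|k-j|)^2\}$, and $|\langle\psi,\phi_k\rangle|^2\le\|\psi\|^2\|Q\phi_k\|^2\lesssim V^2$. By (8),
$$\|h-\phi_j\|_*^2\lesssim V+V^2j^2/D\lesssim\mathcal E_D .\qquad∎$$
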